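\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in,a4paper]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\St}{\mathsf{St}_{d,r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\D}{\mathbf{D}_{\rho}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Complexity Bound for\\ Vector Transport-Free SVRG with General Retraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
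\maketitle

\begin{abstract}
Jiang, Ma, So and Zhang proved that their vector transport-free SVRG method on the Stiefel manifold finds a stochastic $\epsilon$-stationary point with $O(n^{2/3}/\epsilon+n)$ component gradients, for mini-batch sizes ranging from $1$ to order $n^{2/3}$. We give a short proof of this theorem, including its bound on the number of retractions, for the whole range of its parameters. The proof rests on one observation: in root mean square, the distance from an iterate to the snapshot is at most a constant times the total length of the \emph{exact} gradient steps. This follows by completing a square. It replaces the tuned Young inequality, the coupled recursions and the iteration-dependent descent coefficients of the original analysis, and it needs no Lyapunov function.
\end{abstract}

\section{Introduction}

The stochastic variance reduced gradient (SVRG) method of Johnson and Zhang \cite{JZ} minimizes a finite sum by correcting each sampled gradient with a full gradient stored at a snapshot point. Jiang, Ma, So and Zhang \cite{JMSZ} adapted it to the problem
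\begin{equation}\label{prob}
\min\ f(X)\coloneqq\frac1n\sum_{i=1}^n f_i(X)\quad\text{s.t.}\quad
X\in\St\coloneqq\{X\in\R^{d\times r}: X^\T X=I_r\}.
\end{equation}
Their method, S-SVRG, forms the SVRG estimator in the ambient space, maps it to the current tangent space and applies a retraction. No tangent vector is ever transported.

Their main theorem \cite[Theorem 3.7]{JMSZ} concerns a family of settings indexed by $\mu\in[0,2/3]$. The epoch length, mini-batch size and step size are
\begin{equation}\label{scaling}
K\asymp n^{\frac1{3(1-\mu)}},\qquad b\asymp K^{2-3\mu},\qquad \tau\asymp K^{-\mu}.
\end{equation}
In every one of these settings, $O(n^{2/3}/\epsilon+n)$ component gradients suffice to make the expected squared norm of the Riemannian gradient at most $\epsilon$. The purpose of this paper is to prove that theorem more simply.

\subsection{Related works}

The analyses of nonconvex SVRG known to us fall into two groups; see Table~\ref{table}.

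Those in the first group reach the rate $n^{2/3}/\epsilon$ with small mini-batches. Reddi et al.\ \cite{Reddi} use Young's inequality with a tuned parameter $\beta$, together with a Lyapunov function whose coefficients obey a backward recursion. Zhang, Reddi and Sra \cite{ZRS} carry this argument to manifolds. The proof in \cite{JMSZ} also tunes $\beta$. It then solves two coupled recursions by a separate lemma, obtains a different descent coefficient for each inner iteration, and samples the output in proportion to these coefficients. Allen-Zhu and Hazan \cite{AH} bound the variance accumulated over an epoch, as we shall do, but they split the epoch into sub-epochs and change the snapshot rule. Lei et al.\ \cite{Lei} make the epoch length geometrically distributed.

The analyses in the second group, such as those of Li and Li \cite{LL} and of Han and Gao \cite[Lemma 1 and Theorem 2]{HG}, are shorter and use no Lyapunov function. They bound the distance to the snapshot through the lengths of the \emph{stochastic} steps. This ignores cancellation among the sampling errors and requires $\tau K/\sqrt b=O(1)$. Under \eqref{scaling} that ratio has order $K^{\mu/2}$, so the argument reaches only the endpoint $\mu=0$. The recent framework of N.~Zhang \cite{NZ}, which includes an SVRG estimator on compact submanifolds, also charges the estimation error to the steps actually taken.

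\begin{table}[htbp]
\centering\small
\caption{Analyses of nonconvex SVRG. The last column records whether the rate $n^{2/3}/\epsilon$ is obtained with one sample per iteration.}\label{table}
\medskip
\begin{tabular}{lllc}
\toprule
analysis & setting & main device & $b=1$\\
\midrule
Reddi et al.\ \cite{Reddi} & Euclidean & tuned $\beta$, Lyapunov function & yes\\
Allen-Zhu and Hazan \cite{AH} & Euclidean & sub-epochs, averaged snapshot & yes\\
Jiang et al.\ \cite{JMSZ} & manifold & tuned $\beta$, coupled recursions & yes\\
Li and Li \cite{LL} & Euclidean & lengths of stochastic steps & no\\
Han and Gao \cite[Theorem 2]{HG} & manifold & lengths of stochastic steps & no\\
This paper & manifold & lengths of exact gradient steps & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

(i) We show that the stochastic gradients of an epoch have total second moment at most an explicit multiple of that of the exact gradients (Lemma~\ref{lem:key}). The theorem of \cite{JMSZ} then follows, for all $\mu\in[0,2/3]$ and all step sizes allowed there, by summing the descent inequality as one does for gradient descent. (ii) The proof allows the output to be drawn uniformly, as well as with the weights of \cite{JMSZ}. (iii) The proof in \cite{JMSZ} uses a quadratic upper bound on $f$ whose usual derivation needs smoothness off the manifold. We show separately that the theorem holds without it.

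The one-step estimates in Lemmas~\ref{lem:step} and~\ref{lem:var} are not new. They appear in \cite{JMSZ}, which builds on \cite{BAC,Reddi}, and we reprove them here. Passing to square roots in a quadratic recursion is also a familiar device; see, for example, \cite[Lemma 1]{SLB}. Our contribution is its use in Lemma~\ref{lem:key}, which takes the place of the machinery in Lemmas 3.4--3.6 of \cite{JMSZ}. We do not revisit the results of \cite{JMSZ} on linear convergence, noncompact manifolds or Barzilai--Borwein steps.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and assumptions. Section~\ref{sec:main} states the method and proves the theorem. Section~\ref{sec:ext} treats weaker smoothness and other manifolds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

All norms and inner products are the Frobenius ones.

\begin{assumption}\label{ass}
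Each $f_i$ is differentiable in a neighborhood of $\St$, and there is $L>0$ such that, for all $X,Y\in\St$,
\begin{gather}
\|\nabla f_i(X)-\nabla f_i(Y)\|\le L\|X-Y\|,\qquad i=1,\dots,n,\label{lip}\\
f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac L2\|Y-X\|^2.\label{quad}
\end{gather}
\end{assumption}

These are the two smoothness inequalities used in \cite{JMSZ}, where \eqref{quad} is treated as a consequence of \eqref{lip}. That deduction is standard when \eqref{lip} holds on the convex hull of $\St$. Section~\ref{sec:weak} covers the case where it holds only on $\St$.

The tangent space at $X$ consists of the matrices $E$ for which $X^\T E$ is skew-symmetric. Fix $\rho\ge0$, put $\nu=1/\max\{1,4\rho\}$, and define
\[
\D(X,Y)=(I_d-XX^\T)Y+2\rho X(X^\T Y-Y^\T X),\qquad \grad f(X)=\D(X,\nabla f(X)).
\]
As in \cite{JMSZ}, $\rho>0$ selects a metric on the Stiefel manifold, and $\rho=0$ corresponds to the Grassmann manifold. The map $\D(X,\cdot)$ is linear and takes values in the tangent space. It equals $P_1+4\rho P_2$, where $P_1Y=(I_d-XX^\T)Y$ and $P_2Y=\frac12X(X^\T Y-Y^\T X)$ are orthogonal projections with orthogonal ranges. It is therefore self-adjoint with eigenvalues in $[0,1/\nu]$, and so
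\begin{equation}\label{D}
\|\D(X,Y)\|\le\|Y\|/\nu,\qquad \ip{Y}{\D(X,Y)}\ge\nu\|\D(X,Y)\|^2.
\end{equation}

A \emph{retraction} is a smooth map $\Ret$ from the tangent bundle to $\St$ with $\Ret(X,0)=X$ and $\frac{d}{dt}\Ret(X,tE)|_{t=0}=E$. (For $\rho=0$ it need only be defined when $X^\T E=0$.) We fix constants $L_1\ge1$ and $L_2>0$ such that
\begin{equation}\label{retr}
\|\Ret(X,E)-X\|\le L_1\|E\|,\qquad \|\Ret(X,E)-X-E\|\le L_2\|E\|^2.
\end{equation}
Such constants exist \cite{BAC}: use Taylor's theorem and compactness when $\|E\|\le1$, and the bound $\|\Ret(X,E)-X\|\le2\sqrt r$ otherwise. With $C=\max_{X\in\St}\|\nabla f(X)\|$, we set, as in \cite{JMSZ},
\[
\hat L=2L_2C+L_1^2L,\qquad \tilde L=L_1^2+4L_2\sqrt r\ \ge 1.
\]

\begin{definition}
A random point $X\in\St$ is a stochastic $\epsilon$-stationary point of \eqref{prob} if $\E\|\grad f(X)\|^2\le\epsilon$. An IFO-call is one evaluation of some $\nabla f_i$, and an RO-call is one evaluation of $\Ret$.
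\end{definition}

\section{The S-SVRG method for problem (\ref{prob})}\label{sec:main}

\subsection{Sufficient decrease property}

A single expansion controls both the objective and the squared distance to a given point.

\begin{lemma}\label{lem:step}
Let $X,Z\in\St$ and $Y=\Ret(X,E)$. Then
\begin{align}
f(Y)&\le f(X)+\ip{\nabla f(X)}{E}+\tfrac{\hat L}{2}\|E\|^2,\label{step:f}\\
\|Y-Z\|^2&\le\|X-Z\|^2+2\ip{X-Z}{E}+\tilde L\|E\|^2.\label{step:d}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{retr}, every matrix $W$ and every $a\ge0$ satisfy
\[
\ip{W}{Y-X}+a\|Y-X\|^2\le\ip WE+(L_2\|W\|+aL_1^2)\|E\|^2.
\]
For \eqref{step:f}, take $W=\nabla f(X)$ and $a=L/2$, and use \eqref{quad}. For \eqref{step:d}, take $W=2(X-Z)$ and $a=1$, and note that $\|W\|\le4\sqrt r$.
\end{proof}

\subsection{The S-SVRG method}

Algorithm~\ref{alg} is the method of \cite{JMSZ} with a constant step size.

\begin{algorithm}[htbp]
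\caption{S-SVRG \cite{JMSZ}}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $X^{0,0}\in\St$, integers $S,K,b\ge1$, a step size $\tau>0$, and a probability vector $(p_0,\dots,p_{K-1})$.
\FOR{$s=0,\dots,S-1$}
\STATE Evaluate $\nabla f(X^{s,0})$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw a multiset $\mathsf B$ of $b$ independent uniform indices from $\{1,\dots,n\}$.
\STATE $V^{s,k}=\D\Big(X^{s,k},\ \nabla f(X^{s,0})+\frac1b\sum_{i\in\mathsf B}\big(\nabla f_i(X^{s,k})-\nabla f_i(X^{s,0})\big)\Big)$.
\STATE $X^{s,k+1}=\Ret(X^{s,k},-\tau V^{s,k})$.
\ENDFOR
\STATE $X^{s+1,0}=X^{s,K}$.
\ENDFOR
\STATE Independently of the mini-batches, draw $(s,k)$ with probability $p_k/S$. Return $X_{\rm out}=X^{s,k}$.
\end{algorithmic}
\end{algorithm}

When the epoch is fixed we omit the index $s$. We write $\E$ for the total expectation and $\E_k$ for the expectation given all mini-batches drawn before inner iteration $k$. Put
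\[
\delta_k=\big(\E\|X^k-X^0\|^2\big)^{1/2},\qquad
\gamma_k=\big(\E\|\grad f(X^k)\|^2\big)^{1/2},\qquad
\sigma^2=\frac{L^2}{\nu^2b}.
\]

\begin{lemma}\label{lem:var}
We have $\E_kV^k=\grad f(X^k)$ and $\E\|V^k\|^2\le\gamma_k^2+\sigma^2\delta_k^2$.
\end{lemma}

\begin{proof}
Given the past, the $b$ summands in line 6 are independent, with mean $\nabla f(X^k)-\nabla f(X^0)$ and norm at most $L\|X^k-X^0\|$. The second argument of $\D$ thus has mean $\nabla f(X^k)$ and variance at most $L^2\|X^k-X^0\|^2/b$. By linearity and \eqref{D}, $V^k$ has conditional mean $\grad f(X^k)$ and conditional variance at most $\sigma^2\|X^k-X^0\|^2$. Add the squared norm of the mean and take expectations.
\end{proof}

\subsection{Iteration complexity of S-SVRG}

The whole effect of sampling is governed by one number,
\[
q=\tilde L\tau^2\sigma^2.
\]

\begin{lemma}\label{lem:key}
If $qK\le1$, then in every epoch
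\begin{equation}\label{key}
\sum_{k=0}^{K-1}\E\|V^k\|^2\le(1+2qK^2)\,G,\qquad\text{where } G=\sum_{k=0}^{K-1}\gamma_k^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $h=\tau\sqrt{\tilde L}$, so that $h\ge\tau$ and $q=h^2\sigma^2$. Apply \eqref{step:d} with $Z=X^0$ and $E=-\tau V^k$, and take expectations. By Lemma~\ref{lem:var}, the cross term becomes $-2\tau\E\ip{X^k-X^0}{\grad f(X^k)}$, which is at most $2h\delta_k\gamma_k$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{square}
\delta_{k+1}^2\le\delta_k^2+2h\delta_k\gamma_k+h^2\gamma_k^2+q\delta_k^2\le(1+q)(\delta_k+h\gamma_k)^2.
\end{equation}
Taking square roots and starting from $\delta_0=0$, we get
\[
\delta_k\le(1+q)^{k/2}\,h\,(\gamma_0+\dots+\gamma_{k-1}).
\]
Since $(1+q)^K\le e$, this gives $\delta_k^2\le e\,h^2kG$. Therefore $\sigma^2\sum_{k<K}\delta_k^2\le\frac e2\,qK^2G$, and \eqref{key} follows from Lemma~\ref{lem:var}.
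\end{proof}

We can now prove the theorem of Jiang, Ma, So and Zhang.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold. Let $0\le\mu\le2/3$ and $\kappa>0$, and let $c\in(0,1)$ satisfy
\begin{equation}\label{c}
\frac{\hat L}{\sqrt{\tilde L}\,L}\,c\,e^{c^2+2c}\le1.
\end{equation}
Run Algorithm~\ref{alg} with
\begin{equation}\label{param}
K=\big\lceil(\kappa n)^{\frac1{3(1-\mu)}}\big\rceil,\qquad b=\lceil K^{2-3\mu}\rceil,\qquad \tau=\frac{c\nu}{\sqrt{\tilde L}\,L}K^{-\mu},
\end{equation}
and with any weights satisfying $p_k\le2/K$. (These include the uniform weights and, by Remark~\ref{rem:weights}, the weights of \cite{JMSZ}.) Then, with $D_f=f(X^{0,0})-\min_{\St}f$,
\begin{equation}\label{rate}
\E\|\grad f(X_{\rm out})\|^2\le\frac{4D_f}{\nu\tau KS}\le\frac{4\sqrt{\tilde L}\,L\,D_f}{c\nu^2(\kappa n)^{1/3}S}.
\end{equation}
Consequently a stochastic $\epsilon$-stationary point is obtained with
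\[
O\big(n^{2/3}/\epsilon+n\big)\ \text{IFO-calls}\qquad\text{and}\qquad
O\big(n^{\frac{\mu}{3(1-\mu)}}/\epsilon+n^{\frac1{3(1-\mu)}}\big)\ \text{RO-calls}.
\]
For $\mu=0$ the second count is $O(1/\epsilon+n^{1/3})$.
\end{theorem}

\begin{proof}
By \eqref{param} and \eqref{c},
\begin{equation}\label{two}
q\le c^2K^{\mu-2},\qquad \hat L\tau\le\nu K^{-\mu}e^{-c^2-2c}.
\end{equation}
Thus $qK\le1$. Also $1+2qK^2\le(1+2c^2)K^\mu\le e^{c^2+c}K^\mu$, so that
\begin{equation}\label{small}
\hat L\tau(1+2qK^2)\le\nu e^{-c}\le\nu.
\end{equation}
By Lemma~\ref{lem:var} and \eqref{D}, $\E\ip{\nabla f(X^k)}{V^k}\ge\nu\gamma_k^2$. Summing \eqref{step:f} over an epoch and using \eqref{key} and \eqref{small}, we obtain
\begin{equation}\label{epoch}
\E f(X^0)-\E f(X^K)\ge\nu\tau G-\frac{\hat L\tau^2}{2}(1+2qK^2)G\ge\frac{\nu\tau}2G.
\end{equation}
The left side telescopes over the epochs, so $\sum_{s<S}\sum_{k<K}\E\|\grad f(X^{s,k})\|^2\le2D_f/(\nu\tau)$. Each pair $(s,k)$ is drawn with probability at most $2/(KS)$, and $K^{1-\mu}\ge(\kappa n)^{1/3}$. This proves \eqref{rate}.

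Hence $S=O(n^{-1/3}/\epsilon+1)$ epochs suffice. Each epoch makes at most $n+2Kb\le n+4K^{3(1-\mu)}=O(n)$ IFO-calls and $K=O(n^{\frac1{3(1-\mu)}})$ RO-calls. Multiplying by $S$ gives the two counts.
\end{proof}

\begin{remark}[The weights of \cite{JMSZ}]\label{rem:weights}
The statement in \cite{JMSZ} has one more parameter, $\beta=c/(K\tau)$, which affects only the output rule. There $p_k$ is proportional to
\[
\Delta_k=\tau\Big(\nu-\frac{\hat L\tau}2A_k\Big),\qquad
A_k=1+\Big(1+\frac{2K}{\tilde Lc}\Big)q\,\frac{(1+z)^{K-1-k}-1}{z},\qquad z=\frac{2c}K+q.
\]
The check that these weights are positive also shows that Theorem~\ref{thm} covers them. By \eqref{two}, we have $(1+2K/(\tilde Lc))q\le q+2cK^{\mu-1}\le K^\mu z$ and $Kz\le c^2+2c$. Hence $1\le A_k\le K^\mu e^{Kz}\le\nu/(\hat L\tau)$. It follows that $\nu\tau/2\le\Delta_k\le\nu\tau$, and so $0<p_k\le2/K$.
\end{remark}

\begin{remark}[Other parameters]\label{rem:general}
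For uniform weights, the proof gives
\[
\E\|\grad f(X_{\rm out})\|^2\le\frac{2D_f}{\nu\tau KS}
\qquad\text{whenever}\quad qK\le1\quad\text{and}\quad\hat L\tau(1+2qK^2)\le\nu.
\]
In particular, the factor $e^{c^2+2c}$ in \eqref{c} can then be lowered to $1+2c^2$.
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Lipschitz continuity on the manifold only}\label{sec:weak}

The usual proof of \eqref{quad} integrates along a segment, which leaves $\St$. Integrating along a rotation instead loses a factor of two. The proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:rot}
Suppose that \eqref{lip} holds on $\St$. If $X$ and $Y$ lie in the same connected component of $\St$, then $f(Y)\le f(X)+\ip{\nabla f(X)}{Y-X}+L\|Y-X\|^2$.
\end{lemma}

Inequality \eqref{small} leaves enough room to absorb this loss.

\begin{corollary}
Drop \eqref{quad} from Assumption~\ref{ass}. Then the IFO and RO bounds of Theorem~\ref{thm} still hold, with the same parameters and the same condition \eqref{c}.
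\end{corollary}

\begin{proof}
The curve $t\mapsto\Ret(X,tE)$ joins $X$ to $\Ret(X,E)$ in $\St$. Lemma~\ref{lem:rot} therefore gives \eqref{step:f} with $\hat L/2$ replaced by $L_2C+L_1^2L\le\hat L$. Nothing else in Section~\ref{sec:main} used \eqref{quad}. By \eqref{small}, inequality \eqref{epoch} becomes
\[
\E f(X^0)-\E f(X^K)\ge\nu\tau G-\hat L\tau^2(1+2qK^2)G\ge(1-e^{-c})\nu\tau G.
\]
So \eqref{rate} holds with $2/(1-e^{-c})$ in place of $4$, and the counts follow as before.
\end{proof}

\subsection{More general manifolds}

Under Assumption~\ref{ass}, the geometry entered Section~\ref{sec:main} only through \eqref{D}, \eqref{retr} and compactness. The proof thus applies to any compact embedded submanifold $\mathcal M$ with a smooth retraction defined on its tangent bundle. One takes $\D(X,\cdot)$ to be the orthogonal projection onto the tangent space, $\nu=1$, and $\tilde L=L_1^2+2L_2\operatorname{diam}\mathcal M$.

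It also applies in Euclidean space, with $\Ret(X,E)=X+E$ and $f$ bounded below. There Lemma~\ref{lem:step} holds with $\hat L=L$ and $\tilde L=1$. The choice $b=1$, $K=n$, $\tau=1/(2Ln^{2/3})$ meets the conditions of Remark~\ref{rem:general} and recovers the $O(n^{2/3}/\epsilon+n)$ bound of \cite{AH,Reddi}.

\section{Conclusions}\label{sec:concl}

The complexity theorem for S-SVRG reduces to the completed square \eqref{square}. Because the estimator is unbiased, sampling inflates the bound on the root-mean-square distance to the snapshot by only $\sqrt{1+q}$ per step, and hence by at most $\sqrt e$ per epoch. The rest is the telescoping argument for gradient descent, and it is the same for every mini-batch size.

\appendix
\section{Proof of Lemma~\ref{lem:rot}}\label{app}

There is $Q\in\mathsf{SO}(d)$ with $Y=QX$. If $r<d$, complete $X$ and $Y$ to orthogonal matrices $\bar X,\bar Y$ of determinant one and take $Q=\bar Y\bar X^\T$. If $r=d$, take $Q=YX^\T$, noting that $\det X=\det Y$.

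By the real normal form, $Q$ rotates mutually orthogonal planes through angles $2\theta_j\in(0,\pi]$ and fixes their orthogonal complement. Let $Q_t$ rotate the same planes through $2t\theta_j$. Then $Z(t)=Q_tX$, $0\le t\le1$, is a curve in $\St$ from $X$ to $Y$. If $\Pi_j$ is the orthogonal projection onto the $j$th plane and $a_j=\|\Pi_jX\|$, then
\[
\|Z(t)-X\|^2=4\sum_ja_j^2\sin^2(t\theta_j),\qquad \|Z'(t)\|^2=4\sum_ja_j^2\theta_j^2.
\]

For $0<\theta\le\pi/2$ and $0<t\le1$ we have $\theta\le\frac\pi2\sin\theta$ and $\sin(t\theta)\le\sin(\frac{\pi t}2)\sin\theta$. The second inequality holds because $\sin(t\theta)/\sin\theta$ is nondecreasing in $\theta$: its logarithmic derivative $t\cot(t\theta)-\cot\theta$ is nonnegative, as $x\cot x$ decreases on $(0,\pi/2]$. Consequently
\[
\|Z'(t)\|\le\tfrac\pi2\|Y-X\|,\qquad \|Z(t)-X\|\le\sin(\tfrac{\pi t}2)\|Y-X\|.
\]
Now \eqref{lip} gives
\begin{align*}
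f(Y)-f(X)-\ip{\nabla f(X)}{Y-X}&=\int_0^1\ip{\nabla f(Z(t))-\nabla f(X)}{Z'(t)}\,dt\\
&\le L\|Y-X\|^2\int_0^1\tfrac\pi2\sin(\tfrac{\pi t}2)\,dt=L\|Y-X\|^2.\tag*{$\square$}
\end{align*}

\end{document}
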